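# Which R-trees give a uniform two-level preconditioner? Median splits versus nearest neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner R3MG-C of Polverino, Feder and Heltai groups finite element support points with an R-tree and takes polynomials on each group as its coarse space. Its theory assumes that the tree produces well-shaped agglomerates. We ask which trees actually give uniform two-level convergence for the Dirichlet Poisson problem, with agglomerates of fixed size and a fixed Jacobi or Chebyshev–Jacobi smoother.

Trees packed by median splitting do not. With alternating directions, on uniform bilinear meshes of a particular rotated rectangle, the condition number has exact order $\log(1/h)$. On certain shape-regular graded triangulations with $N$ vertices it is at least of order $N$, however the directions are chosen. No proper local coarse spaces remove either loss.

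In contrast, agglomerates formed from nearest neighbours, using coordinates alone, give a bounded condition number on all conforming shape-regular meshes of a Lipschitz polytope in two or three dimensions. For quadrilateral and hexahedral elements with Gauss–Lobatto nodes, the bound is also independent of the polynomial degree. It depends on the agglomerate size, and no bound independent of the number of levels is claimed.

## 1. Introduction

Aggregation methods build a coarse space by grouping unknowns and keeping a few functions on each group. Nicolaides [3] used constants, and Edwards and Bridson [4] used polynomials. In R3MG-C, Polverino, Feder and Heltai [1] combine polynomials of degree $p'$ with the R-tree agglomeration of [2]. The point-based version of their method needs only the coordinates of the support points.

Their two-level bound contains the factor $p^{2d+8}(H/h)^3$, where $p$ is the degree of the fine space, $h$ the mesh size and $H$ the largest agglomerate diameter. It requires a quasi-uniform mesh and an *admissible* hierarchy, in which the boxes have bounded aspect ratio and the agglomerates have connected, nondegenerate interiors. Whether an R-tree delivers these properties is not proved. In the experiments of [1] on unstructured meshes, $H/h$ drifts upwards under refinement even when the number of levels is fixed.

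This paper asks whether an R-tree with a bounded number of points per agglomerate gives a bounded two-level condition number $\kappa$. The answer depends on how the tree is built. For the Dirichlet Laplacian and a fixed polynomial Jacobi smoother we prove the following.

1. **Alternating median splits lose exactly a logarithm** on uniform $\mathcal Q^1$ meshes of a rectangle with side ratio $\sqrt2$, turned by $45^\circ$. For a fixed agglomerate size $M$ (a power of two) and any proper local spaces containing the constants, Theorem 1 gives
$$H/h\sim\sqrt{\log(1/h)},\qquad \kappa\sim\log(1/h).$$
2. **No rule for choosing the split directions works on all graded meshes.** There are shape-regular triangulations of a square with $N$ vertices on which, for linear elements, every median tree and all proper local spaces give $\kappa\gtrsim N/M$ (Theorem 2).
3. **Nearest-neighbour agglomerates need no admissibility assumption.** With between $m$ and $2m-1$ points per agglomerate, $\kappa$ is bounded in terms of $m$, the shape regularity, the domain and the smoother. For tensor-product Gauss–Lobatto elements the bound is independent of $h$, the grading, $p$ and $p'$. For simplices it may depend on $p$ (Theorem 3).

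In this regime, robustness in $p$ therefore does not require polynomial enrichment. Constants suffice if the right points are grouped.

Other analyses of agglomeration also assume good shapes. Badia and Manyer [5] obtain bounds of order $(H/h)^2$ and $(H/h)^3$ for star-shaped agglomerates, and note that automatic clustering need not satisfy their hypotheses. Napov and Notay [6] guarantee the quality of aggregates for diagonally dominant M-matrices by inspecting matrix entries. Grasedyck, Wang and Xu [7] use a cluster tree to build auxiliary meshes, and obtain a full multilevel method for linear elements with logarithmic losses. Robustness in $p$ is known for methods using patch solves [8] or auxiliary dyadic grids [9]. We know of no earlier bound uniform in both $p$ and the grading for a point smoother and agglomerates computed from coordinates alone.

Several ingredients are borrowed. The equivalence between Gauss–Lobatto elements and a low-order network is due to Canuto [10]. The clustering algorithm is essentially the threshold blocking of Higgins, Sävje and Sekhon [15], and resembles the greedy aggregation of [16]. The lattice in Theorem 1 is a standard admissible lattice from the theory of cubature [20]. It is well known that k-d trees can have elongated cells [14]. What Theorem 1 adds is that exact medians produce them on a uniform mesh, together with the sharp effect on the solver.

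Section 2 fixes the notation, Section 3 defines the trees and Section 4 the preconditioner. Section 5 contains the analysis. Section 6 compares it with the data in [1].

## 2. Notation and model problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded, connected Lipschitz polytope. There is a constant $C_\Omega$ such that any $x,y\in\bar\Omega$ are joined in $\bar\Omega$ by a path of length at most $C_\Omega|x-y|$. We consider $-\Delta u=f$ in $\Omega$ with $u=0$ on $\partial\Omega$.

### 2.1. Meshes and finite element spaces

The mesh is conforming. Its closed elements $T=F_T(\hat T)$, of diameter $h_T$, are either all affine simplices or all multilinear images of $[0,1]^d$. We assume shape regularity,
$$\sigma^{-1}h_T|\hat x-\hat y|\le|F_T\hat x-F_T\hat y|\le\sigma h_T|\hat x-\hat y|,$$
but not quasi-uniformity.

Let $V\subset H^1_0(\Omega)$ be the continuous Lagrange space of degree $p$. We use Gauss–Lobatto–Legendre (GLL) nodes on hypercubes and equispaced nodes on simplices. Let $\mathcal N$ be the set of all $N$ support points, including those on $\partial\Omega$. We identify $v\in V$ with its nodal values. The stiffness matrix is $A$, and $D=\operatorname{diag}A$.

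Constants in $\lesssim$ and $\sim$ may depend on $\sigma$, $C_\Omega$ and the smoother. They may depend on $p$ for simplices, but not for hypercubes.

We use three standard consequences of shape regularity.

* **(M1)** Each element touches a bounded number of others, all of comparable diameter.
* **(M2)** The lowest-order hat function $\varphi_a$ of a vertex $a\in T$ is Lipschitz along paths in $\bar\Omega$, with constant $\lesssim h_T^{-1}$.
* **(M3)** There is $c_0\in(0,1)$, $c_0\sim1$, such that a path in $\bar\Omega$ starting in $T$, of length at most $c_0h_T$, meets only elements touching $T$.

Property (M3) follows by applying (M2) to $\sum_{a\in T}\varphi_a$.

### 2.2. The graph of support points

Let $0=\xi_0<\dots<\xi_p=1$ be the GLL nodes, and put $g_i=(1+\min\{i,p-i\})/p^2$. The following estimates hold uniformly in $p$, for all polynomials $q$ of degree at most $p$ [10, 11, 12]:
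$$\xi_{i+1}-\xi_i\sim g_i,\qquad \int_0^1q^2\sim\sum_ig_i\,q(\xi_i)^2,\qquad\int_0^1(q')^2\sim\sum_i\frac{(q(\xi_{i+1})-q(\xi_i))^2}{\xi_{i+1}-\xi_i}.\tag{1}$$

Define a graph $\mathcal G$ on $\mathcal N$ by joining consecutive points on each grid line of each hypercube. If $x$ has multi-index $(i_1,\dots,i_d)$ in an element $T$, set
$$\mu(x)=h_T^d\prod_kg_{i_k},\qquad\delta(x)=h_T\min_kg_{i_k}.$$
These are the local volume and the smallest local spacing. The numbers $g_{i_k}$ are the same, up to order, in every element containing $x$. The choice of $T$ therefore changes $\mu$ and $\delta$ only by bounded factors. On simplices we join all points of an element, and set $\mu(x)=h_T^d$ and $\delta(x)=h_T$.

**Lemma 1.** The graph $\mathcal G$ has bounded degree, and $\mu$ and $\delta$ change by bounded factors along each edge. For $v\in V$ and interior points $x$,
$$\|v\|_A^2\sim\sum_{zz'\in\mathcal G}\mu(z)\frac{|v(z)-v(z')|^2}{|z-z'|^2},\qquad D_{xx}\sim\frac{\mu(x)}{\delta(x)^2},\qquad\rho(D^{-1}A)\sim1.\tag{2}$$

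*Proof.* The first sentence follows from (M1) and $g_{i+1}\sim g_i$.

For the energy, map each hypercube to the reference element. In the integral of $|\partial_kv|^2$, apply the third estimate of (1) in direction $k$ and the second in the other directions. An edge in direction $k$ has length $\sim h_Tg_{i_k}$, which gives the first equivalence. On simplices it follows by scaling.

Applying that equivalence to a nodal basis function gives the second one. Finally, $|v(z)-v(z')|^2\le2v(z)^2+2v(z')^2$ yields $\|v\|_A^2\lesssim\|v\|_D^2$, while $\rho(D^{-1}A)\ge1$ always holds. ∎

## 3. R-tree-based agglomeration

An R-tree of order $(m,2m)$ is a balanced tree of axis-aligned bounding boxes whose non-root nodes have between $m$ and $2m$ entries. Each level defines a partition $\mathcal K$ of $\mathcal N$ into *agglomerates*. The definition leaves open which points are grouped together. We compare two constructions.

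**Definition 3.1 (Median tree).** Let $N\ge M\ge2$ be powers of two. The root holds $\mathcal N$. A node with more than $M$ points chooses a coordinate, sorts its points by it with ties broken arbitrarily, and passes one half to each child. The agglomerates are the leaves. In two dimensions the tree is *alternating* if the coordinate alternates with the depth.

This is the balanced k-d tree [13], and merging consecutive binary levels turns it into a packed R-tree. Here $M$ counts all the points of an agglomerate, so skipping the lowest R-tree level, as in [1], amounts to increasing $M$.

Top-down splitting of this type is used by the packing constructor of Boost.Geometry [21]. The trees in [1] come from that library, but it is not stated whether they are packed or built by R\*-insertion. Our lower bounds concern Definition 3.1 and say nothing about insertion.

**Definition 3.2 (Nearest-neighbour agglomeration).** Let $2\le m\le N$.

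1. For each $x\in\mathcal N$, let $\mathcal N_m(x)$ consist of $x$ and its $m-1$ nearest support points, with ties broken arbitrarily.
2. Choose a maximal set of *seeds* whose sets $\mathcal N_m$ are pairwise disjoint.
3. Assign the points of $\mathcal N_m(x_0)$ to the seed $x_0$. Assign every remaining point $y$ to a seed $x_0$ with $\mathcal N_m(y)\cap\mathcal N_m(x_0)\ne\emptyset$. Such a seed exists by maximality.
4. Split each cluster arbitrarily into agglomerates of between $m$ and $2m-1$ points.

For fixed $m$, the first step takes $O(N\log N)$ operations [17] and the others take $O(N)$. The agglomerates can serve as the leaves of an R-tree of order $(m,2m)$. Their boxes may overlap.

## 4. Two-level preconditioner

Given $\mathcal K$, choose local spaces $W_K\subset\mathbb R^K$. The coarse space $V_c$ consists of those $v\in V$ that agree, at the points of each $K$ not on $\partial\Omega$, with an element of $W_K$.

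R3MG-C is the choice $W_K=\mathcal Q^{p'}|_K$, with dependent basis vectors discarded. We call $W_K$ *proper* if $W_K\ne\mathbb R^K$. For R3MG-C this holds whenever $\#K>(p'+1)^d$.

Fix a polynomial $s$ with $s(0)=1$, $s'(0)<0$ and $|s|<1$ on $(0,1]$. With $\rho=\rho(D^{-1}A)$, the smoother is $S=s(\rho^{-1}D^{-1}A)$. This covers a fixed number of damped Jacobi or Chebyshev–Jacobi steps. Let $\Pi$ be the $A$-orthogonal projection onto $V_c$. The preconditioner $B$ is defined by
$$I-BA=S(I-\Pi)S,$$
and $\kappa$ denotes the condition number of $BA$.

**Lemma 2.** We have $\kappa\sim1+\mathcal W$, where
$$\mathcal W=\max_{v\in V\setminus\{0\}}\ \min_{v_c\in V_c}\frac{\|v-v_c\|_D^2}{\|v\|_A^2}.$$

*Proof.* The case $V_c=V$ is trivial. Otherwise the two-level identity [18, 19] states that
$$\lambda_{\min}(BA)^{-1}=\max_{v\neq0}\min_{v_c\in V_c}\frac{\|v-v_c\|^2_{\bar R^{-1}}}{\|v\|_A^2},\qquad\bar R=(I-S^2)A^{-1}.$$
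Since $1-s(t)^2\sim t$ on $[0,1]$ and $\rho\sim1$, the matrix $\bar R^{-1}$ is spectrally equivalent to $D$. Moreover $1-s(1)^2\le\lambda_{\max}(BA)\le1$. ∎

## 5. Convergence analysis of the two-level preconditioner

### 5.1. Alternating median splits on a uniform mesh

Consider the lattice
$$\Gamma=\{(i+l\sqrt2,\ i-l\sqrt2):i,l\in\mathbb Z\}.$$
It is generated by the orthogonal vectors $(1,1)$ and $(\sqrt2,-\sqrt2)$, and its fundamental cell has area $2\sqrt2$. It is invariant under the area-preserving map $\operatorname{diag}(1+\sqrt2,1-\sqrt2)$. Since $i^2-2l^2$ is a nonzero integer unless $i=l=0$,
$$|z_1-z_1'|\,|z_2-z_2'|\ge1\qquad\text{for distinct }z,z'\in\Gamma.\tag{3}$$

Let $\mathcal N$ consist of the $N=4^j$ points with $0\le i,l<2^j$, and let $\bar\Omega$ be their convex hull. We use $\mathcal Q^1$ elements on the resulting uniform mesh. After rescaling, which leaves $A$ unchanged, $\Omega$ is a fixed rectangle and $h\sim2^{-j}$. We work in the unscaled picture, where $h\sim1$ and $D_{xx}\sim1$. In this subsection constants may also depend on $M$, and $j$ is large.

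Consider the alternating tree. By (3) there are no ties, and we place each cut midway between the two halves. A node of depth $k$ then corresponds to a *cell* $\omega$, the intersection of $\bar\Omega$ with an axis-aligned box. The cell contains exactly $N_k=2^{-k}N$ lattice points. We write $a$ and $b$ for the width and height of $\omega$.

**Lemma 3.** Every cell has the following properties.

1. If $a>2b$, it contains the rectangle obtained from its bounding box by removing a strip of width $b$ at each end. The same holds with the axes exchanged.
2. $ab\lesssim|\omega|$.
3. $\big||\omega|-2\sqrt2N_k\big|\lesssim\sqrt{N_k}$.

*Proof.* The cell is a convex polygon with at most eight edges, which are horizontal, vertical or diagonal. The endpoints of its horizontal sections are therefore 1-Lipschitz functions of the height. This proves 1.

By part 1, it suffices to prove 2 when $1/4\le a/b\le4$. Let $t$ be the width of the narrowest strip containing $\omega$, so that $|\omega|\gtrsim t^2$. This strip is parallel to an edge. If it is horizontal or vertical, then $t=\min\{a,b\}$.

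Suppose that the strip is diagonal. If two edges are parallel to it, they lie on opposite sides of $\Omega$, and $t\gtrsim\operatorname{diam}\Omega$. Otherwise all edges but one have length at most $\sqrt2t$, and $\operatorname{diam}\omega\lesssim t$. In each case $t^2\gtrsim ab$.

For 3, a power of $\operatorname{diag}(1+\sqrt2,1-\sqrt2)$ maps $\omega$ to a convex set of diameter $\lesssim\sqrt{ab}$, with the same area and number of lattice points. Counting the fundamental cells that meet its boundary gives
$$\big||\omega|-2\sqrt2N_k\big|\lesssim1+\sqrt{ab}\lesssim1+\sqrt{|\omega|}.$$
This first implies $|\omega|\lesssim N_k$, and then the claim. ∎

Choose a depth $k_*$ such that $N_{k_*}\ge M$ is a sufficiently large constant. By Lemma 3, $|\omega|\sim N_k$ for $k\le k_*$. Moreover, a child of a cell of depth $k<k_*$ receives a fraction $\theta$ of its area, where
$$|\theta-\tfrac12|\le\varepsilon_k:=CN_k^{-1/2}\le\tfrac1{10},\qquad\sum_{k<k_*}\varepsilon_k\lesssim1.\tag{4}$$

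**Lemma 4.** A cell of depth $k\le k_*$ satisfies $a^2+b^2\lesssim(1+k)N_k$.

*Proof.* Let a vertical cut produce a child of width $a'$. By Lemma 3 and (4), its area lies between $(a'-2b)b$ and $(\frac12+\varepsilon_k)ab$. Hence $a'\le(\frac12+\varepsilon_k)a+2b$. Together with $a'\le a$, this gives
$$a'^2\le(\tfrac12+\varepsilon_k)^2a^2+4ab\le(\tfrac12+\varepsilon_k)^2a^2+CN_k.$$
A horizontal cut does not increase the width. Over a vertical cut followed by a horizontal one, $q=a^2/N_k$ therefore becomes at most $(1+2\varepsilon_k)^2q+C$. Any single cut at most doubles $q$, and $q\lesssim1$ at the root. Now (4) gives $q\lesssim1+k$. The argument for $b$ is the same. ∎

The next lemma shows that this growth is attained wherever a cut meets the oblique boundary.

**Lemma 5.** After possibly exchanging the axes, there is a rectangular cell $\omega_*$ of depth $j$ or $j+1$ with
$$a\sim\sqrt{j\,2^j},\qquad b\sim\sqrt{2^j/j}.$$

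*Proof.* By Lemma 4 there is a fixed depth $k_0$ at which all cells have diameter less than one third of the shorter side of $\Omega$. Some cut made before that depth therefore meets the middle third of a given side. Let the first such cut meet it at $P$. Exchanging, translating and reflecting the axes, we may assume that the cut is horizontal, that $P=0$, and that $\Omega=\{x_1>x_2\}$ near $P$.

Follow the cells that contain the sector $\{0\le x_2\le x_1\}$ near $P$. From depth $k_0$ on they meet no other side of $\Omega$, so they have the form
$$\omega=\{0\le x_2\le b,\ x_2\le x_1\le a\},\qquad t:=\frac ab\ge1,\qquad\frac{|\omega|}{b^2}=t-\frac12.$$

At a horizontal cut we keep the lower child. Its width is still $a$. The sections shrink with height, so $b'\le\theta b$ and $t'\ge t/\theta$.

At a vertical cut we keep the left child. Since $b'\le b$, we have $t'-\frac12\ge\theta(t-\frac12)$.

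A horizontal cut at depth $k$ followed by a vertical one, with area fractions $\theta_1$ and $\theta_2$, thus gives
$$t''\ge\frac{\theta_2}{\theta_1}\,t+\frac{1-\theta_2}2\ge(1-4\varepsilon_{k+1})\,t+\frac15.\tag{5}$$
By (4), the product of the factors $1-4\varepsilon_{k+1}$ is bounded below. Hence $t\gtrsim j$ at whichever of the depths $j-1$ and $j$ is cut vertically. At that depth $b^2=|\omega|/(t-\frac12)\lesssim2^j/j$.

Let $\omega_*$ be the right child of this cut. The triangular part of $\omega$ has area $b^2/2<\frac25|\omega|$, so it lies in the left child, and $\omega_*$ is a rectangle. Its area is $\sim2^j$, its height is $\lesssim\sqrt{2^j/j}$, and its width is $\lesssim\sqrt{j2^j}$ by Lemma 4. The area forces both bounds to be attained up to constants. ∎

**Theorem 1.** On the meshes above, use the alternating median tree with fixed $M$, and proper local spaces containing the constants. Let $H=\max_K\operatorname{diam}K$. Then, for all sufficiently large $N=4^j$,
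$$H/h\sim\sqrt{\log N},\qquad\kappa\sim\log N.$$
The constants depend only on $M$ and the smoother.

*Proof. Upper bounds.* Each agglomerate lies in a cell of depth $k_*\le2j$, so Lemma 4 gives $H\lesssim\sqrt j$.

Extend $v\in V$ by zero to $\Gamma\cong\mathbb Z^2$. Cover $\mathbb Z^2$, with bounded overlap, by squares of side $\sim H$ such that each agglomerate lies in one of them. On each agglomerate, approximate $v$ by its mean over the corresponding square. The discrete Poincaré inequality on the squares and (2) give $\mathcal W\lesssim H^2\lesssim j$.

*Lower bound on $H$.* The descendants of $\omega_*$ are rectangles, and a horizontal cut multiplies their height by at most $\frac12+\varepsilon_k$. By (4), the bound $b^2\lesssim N_k/j$ persists down to depth $k_*$. Every agglomerate in $\omega_*$ therefore has height $\lesssim j^{-1/2}$. By (3), the abscissae of any two of its points differ by at least some $\ell\sim\sqrt j$. In particular $H\gtrsim\sqrt j$.

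*Lower bound on $\kappa$.* Both sides of $\omega_*$ are much longer than $\ell$. Let $\omega'$ be the concentric rectangle of half the size. Choose a cutoff $0\le\chi\le1$ that equals one on $\omega'$, vanishes outside $\omega_*$, and has Lipschitz constant $\lesssim1/\ell$. With $\psi(t)=(1-|t|)_+$ and independent uniform random signs $\eta_i$, define $v\in V$ by
$$v(z)=\chi(z)\sum_{i\in\mathbb Z}\eta_i\,\psi(2z_1/\ell-i),\qquad z\in\mathcal N.$$
For every choice of signs, (2) gives $\|v\|_A^2\lesssim|\omega_*|/\ell^2$.

Let $K\subset\omega'$ be an agglomerate, and let $\zeta\in\mathbb R^K$ be a unit vector orthogonal to $W_K$. The values of $v$ at distinct points of $K$ are uncorrelated, and each has variance at least $\frac12$. Hence
$$\mathbb E\operatorname{dist}(v|_K,W_K)^2\ge\mathbb E\,(\zeta\cdot v|_K)^2\ge\tfrac12.$$
Since $H\lesssim\sqrt j$, the rectangle $\omega'$ contains $\gtrsim|\omega_*|$ agglomerates. For some choice of signs, therefore, $\min_{v_c}\|v-v_c\|_D^2\gtrsim|\omega_*|$. Thus $\mathcal W\gtrsim\ell^2\sim j$, and Lemma 2 completes the proof. ∎

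**Remark 1.** The agglomerates in $\omega_*$ have bounding boxes of aspect ratio $\gtrsim\log N$, and none of them owns two vertices of the same element. The admissibility assumptions of [1] thus fail on a uniform mesh of a convex domain.

### 5.2. Arbitrary split directions on a graded mesh

One might try to repair the tree by cutting across the longest side, or by some other rule. On graded meshes no such rule suffices.

**Theorem 2.** Let $M\ge2$ and $N\ge64M$ be powers of two. There is a triangulation of $(-1,1)^2$ with $N$ vertices, and with $\sigma$ bounded by an absolute constant, with the following property. For linear elements, every median tree and every choice of proper local spaces give
$$\kappa\ge c\,N/M,$$
where $c>0$ depends only on the smoother.

*Proof. The mesh.* Put
$$q=\frac N{32M}\ge2,\qquad L=8Mq-2M-1,\qquad\tau=2^{-L-2}.$$
Let $\Sigma_l=[-2^{-l},2^{-l}]^2$ for $0\le l\le L$. The diagonals cut ring $l$, the region between $\Sigma_l$ and $\Sigma_{l+1}$, into four trapezoids.

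Put $t_l=\frac342^{-l}$. In each ring $l=iq$, $1\le i\le2M$, add four points. They are the rotations by multiples of $90^\circ$ of $(\tau,t_l)$ if $i$ is odd, and of $(t_l,2\tau)$ if $i$ is even. Join each added point to the corners of its trapezoid. Split the remaining trapezoids, and $\Sigma_L$, by a diagonal.

This mesh is uniformly shape regular. Its vertex set is invariant under rotation by $90^\circ$, and each open quadrant contains $L+1+2M=N/4$ vertices. Call the corners of $\Sigma_l$ with $l>2Mq$ *inner*. They make up at least half of the vertices in each quadrant. Their coordinates have modulus larger than $2\tau$ and smaller than every $t_l$ used above.

*A forced agglomerate.* By rotational symmetry we may assume that the first cut is vertical, so it runs along $x_1=0$. Consider the right half. There are three cases.

* It is cut vertically. Its left child consists of the set $Z$ of the $M$ points $(\tau,t_l)$, the $M$ points $(2\tau,-t_l)$, and some inner points.
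* It is cut horizontally, along $x_2=0$, and the first quadrant is then cut vertically. The left child consists of the same set $Z$ and some inner points.
* It is cut horizontally, and so is the first quadrant. The lower child consists of some inner points and the $M$ points $(t_l,2\tau)$, which we now call $Z$.

In each case we have a node in which $Z$ is an initial or final segment for both coordinate orders. As long as a node containing $Z$ has at least $2M$ points, either cut passes all of $Z$ to one child. Hence $Z$ is an agglomerate.

*The test function.* Give the corners of $\Sigma_l$ and the added points of ring $l$ the level $l$. Adjacent vertices differ in level by at most one. The levels $l(z)$ of the points of $Z$ are at least $q$ and at least $2q$ apart. Take a unit vector $\zeta\in\mathbb R^Z$ orthogonal to $W_Z$, and set
$$v(x)=\sum_{z\in Z}\zeta_z\big(1-|l(x)-l(z)|/q\big)_+.$$
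Then $v$ vanishes on $\partial\Omega$ and $v|_Z=\zeta$, so $\|v-v_c\|_D^2\gtrsim1$ for all $v_c\in V_c$. Each level has a bounded number of edges, so (2) gives $\|v\|_A^2\lesssim1/q$. Therefore $\mathcal W\gtrsim q$, and Lemma 2 applies. ∎

### 5.3. Nearest-neighbour agglomerates

By (2), the diagonal entry at a point is determined by its shortest edges. Near an element face, GLL points are up to order $p$ times closer in the normal direction than in the tangential ones. A good agglomerate should follow the short edges, and nearest neighbours find them.

Call a path in $\mathcal G$ *$\Lambda$-short* if it has at most $\Lambda$ edges and each edge $zz'$ satisfies $|z-z'|\le\Lambda\min\{\delta(z),\delta(z')\}$. Write $x\approx_\Lambda y$ if one of the following holds:

* $x$ and $y$ are joined by a $\Lambda$-short path;
* each of them is joined to a support point on $\partial\Omega$ by a $\Lambda$-short path.

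The second alternative allows for neighbours on opposite sides of a re-entrant corner. The relation is symmetric. By concatenation, $x\approx_\Lambda y$ and $y\approx_{\Lambda'}z$ imply $x\approx_{\Lambda+\Lambda'}z$.

**Lemma 6.** Suppose that every $W_K$ contains the constants, and that $x\approx_\Lambda y$ whenever $x$ and $y$ lie in the same agglomerate. Then $\mathcal W\le C(\Lambda)$.

*Proof.* Let $v\in V$, and fix $x_K\in K$. If every point of $K$ is joined to $x_K$ by a $\Lambda$-short path, put $c_K=v(x_K)$. Otherwise $x_K$ is joined to the boundary by a $\Lambda$-short path. Every point of $K$ is then joined to the boundary by a $2\Lambda$-short path, and we put $c_K=0$.

In both cases, for each interior point $y\in K$, the difference $v(y)-c_K$ is a sum of increments of $v$ along a $2\Lambda$-short path $\gamma_y$ starting at $y$. Along this path $\mu$ and $\delta$ change by factors bounded in terms of $\Lambda$. Lemma 1 and the Cauchy–Schwarz inequality give
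$$D_{yy}|v(y)-c_K|^2\le C(\Lambda)\sum_{zz'\in\gamma_y}\mu(z)\frac{|v(z)-v(z')|^2}{|z-z'|^2}.$$
The graph has bounded degree, so each edge lies on at most $C(\Lambda)$ of these paths. Sum over $y$ and use (2). ∎

**Lemma 7.** Let $z,z'$ be support points of one hypercube element $T$, with $|z-z'|\le\beta\delta(z)$. Then they are joined by a $C(\beta)$-short path.

*Proof.* Let their multi-indices be $(i_k)$ and $(j_k)$. The sequence $g$ is positive and concave, so (1) gives $|\xi_{i_k}-\xi_{j_k}|\gtrsim|i_k-j_k|\,g_{i_k}$. Hence
$$h_T|i_k-j_k|\,g_{i_k}\lesssim|z-z'|\lesssim\beta h_Tg_{i_k},$$
and $|i_k-j_k|\lesssim\beta$ for every $k$. A monotone grid path from $z$ to $z'$ thus has $\lesssim\beta$ edges. Each has length $\lesssim|z-z'|\le\beta\delta(z)$, and $\delta$ changes along the path by a factor bounded in terms of $\beta$. ∎

The main step converts Euclidean proximity into proximity in the graph.

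**Lemma 8.** If $y\in\mathcal N_m(x)$, then $x\approx_\Lambda y$. Here $\Lambda$ depends only on $m$, $\sigma$ and $C_\Omega$, and for simplices also on $p$.

*Proof.* Constants in this proof may depend on $m$. Let $r=|x-y|>0$. The open ball $U$ with centre $x$ and radius $r$ contains fewer than $m$ support points. We distinguish two cases by a threshold $p_0\ge m$, which is fixed in the first case.

*Case 1: hypercubes with $p>p_0$.* Let $x\in T$, and consider the grid line through $x$ in the direction of smallest spacing. It contains $m$ consecutive points that include $x$. Since $g_{i\pm l}\le(1+l)g_i$, they lie within distance $\lesssim\delta(x)$ of $x$. They cannot all belong to $U$, so
$$r\lesssim\delta(x)\lesssim h_T/p.\tag{6}$$
Fix $p_0$ so large that this implies $C_\Omega r\le c_0h_T$. By (M3), $y$ lies in an element $T'$ touching $T$. Let $F=T\cap T'$ be their common face, which may have any dimension from $0$ to $d$.

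Let $\chi$ be the sum of the hat functions of the vertices of $T$ that are not in $F$. It vanishes on $T'$, so (M2) gives $\chi(x)\lesssim r/h_T$. Choose reference coordinates on $T$ in which $F=\{\hat x_1=\dots=\hat x_e=0\}$. Then
$$\chi(x)=1-\prod_{k\le e}(1-\hat x_k)\ge\hat x_i\qquad\text{for every }i\le e.$$
Setting these coordinates to zero produces a support point $x'\in F$ with $|x-x'|\lesssim r$. In the same way we find a support point $y'\in F$ with $|y-y'|\lesssim r$.

Each of the pairs $(x,x')$, $(x',y')$ and $(y',y)$ lies in a single element, and by (6) its two points are at distance $\lesssim\delta(x)$. Apply Lemma 7 to the pairs in this order. The first two applications show in turn that $\delta(x')\sim\delta(x)$ and $\delta(y')\sim\delta(x)$, which is the hypothesis needed for the next one. Concatenation gives a short path from $x$ to $y$.

*Case 2: simplices, or hypercubes with $p\le p_0$.* Now any two support points of an element are joined by a short path. We claim that the endpoints of any segment $I\subset[x,y]\cap\bar\Omega$ are connected by a chain of boundedly many touching elements.

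Let $z_1$ be the endpoint of $I$ nearer to $x$. Given $z_i$, choose an element $T_i\ni z_i$, of diameter $h_i$. Move a distance $c_0h_i$ towards $y$ to obtain $z_{i+1}$, stopping at the end of $I$ if it comes first. By (M3), consecutive elements touch. Every step except possibly the last has full length, and then
$$t_i:=|z_i-y|\ge c_0h_i.$$

At most $c_0^{-2}$ full steps have $h_i\ge c_0r$. For any other full step, $h_i^2<rt_i$. The element $T_i$ lies in the convex hull of its vertices, so it has a vertex $a$ with $(a-z_i)\cdot(y-x)\le0$. Therefore
$$|a-x|^2\le(r-t_i)^2+h_i^2<(r-t_i)^2+rt_i\le r^2,$$
and $a\in U$. There are fewer than $m$ such vertices, and each belongs to boundedly many elements. Each element occurs at most $1+1/c_0$ times in the chain. This proves the claim.

If $[x,y]\subset\bar\Omega$, the claim gives a short path from $x$ to $y$. Otherwise apply it to the maximal subsegments in $\bar\Omega$ that start at $x$ and at $y$. Each ends on $\partial\Omega$, and an element meeting $\partial\Omega$ has a vertex there. Both points are thus joined to the boundary by short paths. ∎

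**Theorem 3.** Let the mesh be as in Section 2.1, with arbitrary grading. Let $\mathcal K$ be any output of Definition 3.2, and let $W_K=\mathcal Q^{p'}|_K$ with any $p'\ge0$. Then
$$\dim V_c\le(p'+1)^d\,\frac Nm,\qquad\kappa\le C.$$
For hypercube elements with GLL nodes, $C$ depends only on $m$, $\sigma$, $C_\Omega$ and the smoother. For simplices it may also depend on $p$.

*Proof.* There are at most $N/m$ agglomerates, which bounds the dimension.

If $y$ is assigned to the seed $x_0$, there is a point in $\mathcal N_m(y)\cap\mathcal N_m(x_0)$. Lemma 8 gives $y\approx_{2\Lambda}x_0$. Any two points of an agglomerate therefore satisfy $y\approx_{4\Lambda}y'$, and Lemmas 6 and 2 apply. ∎

**Remark 2.** Bounded agglomerate size alone does not give uniformity in $p$. On the single element $(0,1)^2$, with $p+1$ a power of two, the alternating tree with $M=4^i>(p'+1)^2$ produces square blocks of indices.

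Take nodal values $v=\phi(x_1)\psi(x_2)$, where $\phi$ is the tent of height one on $[0,2/p]$. Let $\psi$ be a unit vector supported on one block of rows at mid-height and orthogonal there to the polynomials of degree $p'$. By (2), $\|v\|_A^2\lesssim1$, whereas
$$\min_{v_c\in V_c}\|v-v_c\|_D^2\gtrsim\sum_l\frac{\phi(\xi_l)^2}{p\,g_l}\sim p.$$
Hence $\kappa\gtrsim p$ for fixed $M$ and large $p$.

### 5.4. Consequences for V-cycles

The lower bounds pass to symmetric Galerkin V-cycles whose *first* coarse space is $V_c$. With convergent smoothers on the coarser levels, the error operator lies between $S(I-\Pi)S$ and $S^2$ in the $A$-inner product. The condition number is therefore $\gtrsim\kappa$.

The upper bound passes to V-cycles whose *coarsest* space is $V_c$. The intermediate levels may be obtained by subdividing the agglomerates in any way.

**Corollary 1.** In the setting of Theorem 3, consider a symmetric Galerkin V-cycle with $J$ coarse levels, fine smoother $S$ and an exact solve on the coarsest space $V_c$. Suppose that the error operators of the intermediate smoothers are $A$-self-adjoint with spectrum in $[-\frac12,1]$. Then its condition number is at most $3JC$.

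*Proof.* Given $v\in V$, put $u_0=Sv$. Let $u_1,\dots,u_{J-1}$ be the errors after the intermediate pre-smoothers, and let $u_J=(I-\Pi)u_{J-1}$. Since $(1-t)^2\le3(1-t^2)$ on $[-\frac12,1]$,
$$\|u_l-u_{l-1}\|_A^2\le3\big(\|u_{l-1}\|_A^2-\|u_l\|_A^2\big).$$
As $\Pi u_J=0$, it follows that $\|\Pi u_0\|_A^2\le\|u_0-u_J\|_A^2\le3J(\|u_0\|_A^2-\|u_J\|_A^2)$. Writing $B_V$ for the V-cycle preconditioner, we obtain
$$(BAv,v)_A=\|v\|_A^2-\|u_0\|_A^2+\|\Pi u_0\|_A^2\le3J\big(\|v\|_A^2-\|u_J\|_A^2\big)=3J\,(B_VAv,v)_A.$$
Finally, $\lambda_{\max}(B_VA)\le1=\lambda_{\max}(BA)$. ∎

## 6. Comparison with published experiments

We have not run new computations. The table lists values reported in [1] for the two-level point-based method on the unstructured square, with $p=1$ and $p'=0$. We have added the squares of $H/h$.

| Refinements | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $H/h$ | 2.92 | 3.03 | 3.51 | 4.02 | 4.19 | 4.62 | 5.00 |
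| $(H/h)^2$ | 8.5 | 9.2 | 12.3 | 16.2 | 17.6 | 21.3 | 25.0 |
| Estimated $\kappa$ | 3.22 | 4.07 | 5.17 | 5.76 | 6.30 | 7.21 | 8.43 |

Both $(H/h)^2$ and $\kappa$ grow roughly linearly with the number of refinements, which is the law of Theorem 1. The theorem does not cover this mesh, whose oblique lines are interior edges of the initial mesh rather than parts of the boundary. The agreement suggests a common mechanism but does not prove one.

## 7. Conclusions and outlook

The way the R-tree is built decides whether point-based R3MG-C converges uniformly. Alternating median splits lose a logarithm on a uniform mesh. Every median tree can lose a factor $N/M$ on a graded mesh, and proper local spaces cannot compensate in either case. Nearest-neighbour agglomerates use the same data and give a bounded two-level condition number on all shape-regular meshes, uniformly in the degree for GLL elements.

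We have not tracked the dependence of the constant in Theorem 3 on $m$, and Corollary 1 is not uniform in the number of levels. It remains open whether coordinates and point smoothers alone can give a full hierarchy of linear cost that is uniform in the degree, the grading and the number of levels. The behaviour of trees built by R\*-insertion is also open.
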